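\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Ppl{{\mathbb P}_{\rm pl}}
\def\Epl{{\mathbb E}_{\rm pl}}
\def\ind{{\mathbb I}}
\def\ve{\varepsilon}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cS{{\mathcal S}}
\def\ac{\alpha_{\rm c}}
\def\as{\alpha_{\rm s}}
\def\bc{\beta_{\rm c}}
\def\hs{\hat\sigma}
\def\hW{\widehat W}
\def\hZ{\widehat Z}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Rough counting is as hard as search in the condensed phase\\
of random $k$-SAT with large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complexity of approximating the number $Z$ of satisfying
assignments of a random $k$-SAT formula, for large fixed $k$ and a Poisson number
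of clauses. He, Li and Yang recently located the condensation threshold $\ac(k)$
and gave an approximation scheme at all clause densities below it. Building on
their work, we prove the following at \emph{every} density between $\ac(k)$ and
the satisfiability threshold. A polynomial time algorithm that approximates $Z$
within \emph{any} constant factor with high probability yields one that finds a
satisfying assignment with probability bounded away from zero. If the latter
task is intractable, $\ac(k)$ is therefore the exact computational threshold for
counting.

At satisfiable densities above $\ac(k)+o_k(1)$ we also prove that the cluster
weights have a polynomial lower tail, and that constant factor counting, counting
within $1+o(1)$, and almost uniform sampling are equivalent. Finally, we treat
the unsatisfiable densities $a2^k$, $a>\log 2$, below an explicit temperature and
for $k$ large in terms of these parameters. There a constant factor approximation
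of the partition function yields a nearly optimal assignment with probability
bounded away from zero.
\end{abstract}

\section{Introduction}

\noindent{\bf Setup and Problem Statement.}
Let $\cC$ be the set of the $2^k\binom Nk$ disjunctions of $k$ literals on
distinct variables among $x_1,\dots,x_N$. The random formula $F$ of density
$\alpha$ is the conjunction of $M$ independent uniform clauses from $\cC$, where
$M$ is Poisson with mean $\alpha N$. For an assignment $\sigma\in\{\pm1\}^N$,
with $+1$ meaning true, let $E(\sigma)$ be the number of violated clauses. The
partition function and the Boltzmann distribution are
\[
Z(\beta,F)=\sum_\sigma e^{-\beta E(\sigma)},\qquad
\mu_{\beta,F}(\sigma)=\frac{e^{-\beta E(\sigma)}}{Z(\beta,F)} .
\]
At $\beta=\infty$ we drop $\beta$ from the notation. Thus $Z(F)$ is the size of
the set $\cS(F)$ of solutions, and $\mu_F$ is uniform on $\cS(F)$.

Montanari and Shah \cite{MS} showed that belief propagation gives
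$\log Z(\beta,F)$ with small relative error when
$\alpha<(2+o_k(1))k^{-1}\log k$. They also pointed out what separates this
problem from its worst case version. Self-reduction fixes the variables one at a
time, and after doing so the formula is no longer random. For the same reason, an
algorithm that counts the solutions of a random formula need not be able to find
one. Counting is in fact now known to be easy at densities where search appears
to be hard. We ask at which density counting becomes hard, and how rough an
estimate can still be hard to obtain.

\vspace{.1in}
\noindent{\bf Related Previous Work.}
For large $k$, the satisfiability threshold is
$\as(k)=2^k\log2-(1+\log 2)/2+o_k(1)$ \cite{CP,DSS}. The best known search
algorithms stop at density $(1+o_k(1))2^k\log k/k$ \cite{Fix}, and low degree
algorithms fail at a constant multiple of that density \cite{BH}. Shortly before
$\as(k)$, the solutions were predicted to condense on a few clusters
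\cite{KMRSZ}. Nam, Sly and Sohn \cite{NSS} proved this for regular NAE-SAT.

The free energy result of \cite{MS} was extended to $\beta=\infty$ in
\cite{CCG}. Approximation schemes for $Z(F)$ itself reached density $2^{ck}$
\cite{GGGY} and then $2^k/{\rm poly}(k)$ \cite{CLW}, and sampling is possible up
to the reconstruction threshold \cite{GSZ}.

The closest work is that of He, Li and Yang \cite{HLY}. For large $k$, they
determine the condensation threshold $\ac(k)=2^k\log2-\frac32\log2+o_k(1)$ and
give an approximation scheme below it. They leave open whether some algorithm can
count throughout $(\ac,\as)$. At a fixed positive offset above
$2^k\log 2-\frac32\log2$, with $k$ large in terms of the offset, they prove that
boundedly many clusters carry most of the solutions. Their Appendix D treats the
recovery of clusters from counting, by way of pair correlations, and gives an
equivalence for vanishing error. Thus the idea that precise counting reveals the
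large clusters is already in \cite{HLY}, as is a decoder for clusters. To our
knowledge, no hardness result was available for arbitrary constant factors, for
polynomial factors, or at positive temperature.

\vspace{.1in}
\noindent{\bf Overview of Results.}
Theorem \ref{thm:main} reduces search to counting on the whole interval
$(\ac,\as)$. The counting algorithm may err by any constant factor, and even by a
power of $N$ if its failure probability is polynomially small. Assuming that
search is hard, the complexity of counting therefore jumps at $\ac$ from an
approximation scheme to no constant factor at all. This is an average case
counterpart of the transition of Weitz and Sly \cite{Weitz,Sly}, with
condensation in the role of uniqueness.

The reduction never fixes a variable. It adds a few \emph{random clauses}, which
leaves the formula random. With a probability that we can afford, these clauses
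spare one large cluster and destroy almost all other solutions. One further
clause then either changes the count very little or makes it collapse, and even a
rough estimate tells the two cases apart. This locates the cluster approximately.
To pass to exact solutions we need a planting argument that remains valid above
condensation. Lemma \ref{lem:compare} provides one: seen from a uniform solution,
the formula is bounded on one side by the planted model, and on the other by the
planted model with doubled intensity.

Theorem \ref{thm:tail} bounds the total weight of the small clusters by a power
of their size. Theorem \ref{thm:equiv} deduces an average case form of the
theorems of Jerrum, Valiant and Vazirani \cite{JVV} and of Sinclair and Jerrum
\cite{SJ}: rough counting, precise counting and sampling are equivalent. These
two results start at a density $\alpha_1=\ac+o_k(1)$. Theorem \ref{thm:good}
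concerns the quantity $Z(\beta,F)$ of \cite{MS} for unsatisfiable formulae.

Several tools are borrowed. Gaps between the distances of solutions go back to
\cite{MMZ}, frozen cores to \cite{AR}, and decoding by peeling followed by a
search of small components to \cite{AK}. The comparison of free variables with
the first moment follows \cite{CZ}. Our use of invariance under adding a clause
is in the spirit of stochastic stability \cite{AC}. The balls of large weight in
Theorem \ref{thm:good} are analogous to Talagrand's lumps \cite{Tal}.

\vspace{.1in}
\noindent{\bf Organization.}
Section \ref{sec:results} states the results. Section \ref{sec:alg} gives the
reduction and the lemmas behind it. Section \ref{sec:proofs} proves Theorems
\ref{thm:main} and \ref{thm:equiv}, and Section \ref{sec:disc} lists open
questions. Theorems \ref{thm:tail} and \ref{thm:good} are proved in full in the
Appendix.

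\section{Preliminaries and Main Results}\label{sec:results}

Throughout, $k$ is fixed and at least a sufficiently large constant $k_0$.
Inequalities valid for all large $k$ are used without comment. The symbols $o(1)$
and `whp' refer to $N\to\infty$. Logarithms are natural, and $p=2^{-k}$. We write
$d(\sigma,\tau)$ for Hamming distance and $R_{\sigma\tau}=1-2d(\sigma,\tau)/N$ for
the overlap. Algorithms may be randomized. A formula is a multiset of clauses,
given to an algorithm in uniformly random order.

\begin{df}
A \emph{$(K,\delta)$-counter} for $Z(\beta,\cdot)$ at density $\alpha$ is a
polynomial time algorithm whose output $\hZ$ satisfies
$Z(\beta,F)/K\le \hZ\le KZ(\beta,F)$ with probability at least $1-\delta$ over
$F$ and its own coins, for all large $N$. Both $K$ and $\delta$ may depend on $N$.
If $\beta$ is not mentioned, then $\beta=\infty$.
\end{df}

We use two results of \cite{HLY}, which concern a fixed number $M$ of clauses.
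\begin{itemize}
\item[(H1)] \cite[Theorem 1.2]{HLY} For $\alpha<\ac$, a deterministic algorithm
running in time $(N/\ve)^{O(1)}$ whp approximates the number of solutions within
$1\pm\ve$, simultaneously for all prefixes of a formula with
$\lfloor\alpha N\rfloor$ clauses.
\item[(H2)] \cite[Theorem 1.1(ii)]{HLY} Let $M/N\to\alpha\in(\ac,\as)$. The
probability that the formula is satisfiable and that two independent uniform
solutions are within distance $N/k^3$ has positive $\liminf$.
\end{itemize}
Both carry over to Poisson $M$. For (H1), use a slightly larger density. For
(H2), use the worst sequence with $|M-\alpha N|\le N^{2/3}$.

\begin{thm}\label{thm:main}
Let $k\ge k_0$ and $\ac(k)<\alpha<\as(k)$. There is $c=c(k,\alpha)>0$ with the
following property. If a $(K,\delta)$-counter with $2\le K\le N$ and
$\delta\le cK^{-8}$ exists at density $\alpha$, then some polynomial time
algorithm finds a solution of $F$ with probability bounded away from zero.
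\end{thm}

Together with (H1), this gives the threshold.

\begin{cor}
Let $k\ge k_0$. Assume that at no density in $(\ac,\as)$ can a polynomial time
algorithm find a solution with probability bounded away from zero. Then $Z(F)$
has a polynomial time approximation scheme whp for $\alpha<\ac$, while for
$\ac<\alpha<\as$ no polynomial time algorithm approximates it whp within any
constant factor.
\end{cor}

The assumption concerns densities that exceed the reach of known search
algorithms by a factor of order $k/\log k$.

To state the next results, let $\P^*$ be the law of the pair $(F,\sigma)$ with
$\sigma\sim\mu_F$, that is,
$\P^*(F,\sigma)=\P(F)\ind\{\sigma\in\cS(F)\}/Z(F)$. Its total mass is the
probability that $F$ is satisfiable. The \emph{cluster} of a solution $\sigma$
and its \emph{weight} are
\[
\Gamma(\sigma)=\{\tau\in\cS(F):d(\sigma,\tau)\le N/10\},\qquad
w=w(F,\sigma)=|\Gamma(\sigma)|/Z(F).
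\]
At the densities considered here, the clusters whp partition $\cS(F)$ (Lemma
\ref{lem:gap}). Put
\[
\alpha_1(k)=2^k\log 2-\tfrac32\log2+2^{-k/10}.
\]

\begin{thm}\label{thm:tail}
Let $k\ge k_0$, $\alpha_1(k)\le\alpha<\as(k)$ and $\theta=8^{-k}$. For every
$\omega\in(0,1)$,
\[
\limsup_{N\to\infty}\P^*\{w\le\omega\}\le 16^k\,\omega^{\theta}.
\]
\end{thm}

\begin{thm}\label{thm:equiv}
Let $k\ge k_0$ and $\alpha_1(k)\le\alpha<\as(k)$. The following are equivalent.
\begin{itemize}
\item[(a)] There is a $(K,\delta)$-counter with $2\le K\le N$ and $\delta K^8\to0$.
\item[(b)] There is a $(1+o(1),o(1))$-counter.
\item[(c)] There is a polynomial time algorithm whose output law, given $F$, is
whp within total variation distance $o(1)$ of $\mu_F$.
\item[(d)] There is a polynomial time algorithm whose output can be coupled with
$\sigma\sim\mu_F$ so that whp the two differ in at most $N/k^6$ variables.
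\end{itemize}
Each of them implies that a solution can be found whp in polynomial time.
\end{thm}

Finally, for $a>\log2$ define $\bc=\bc(a)>0$ by
\begin{equation}\label{eq:bc}
a\big(1-(1+\bc)e^{-\bc}\big)=\log 2 .
\end{equation}
At density $a2^k$ a random assignment violates about $aN$ clauses, and the best
one violates $(ae^{-\bc}+o_k(1))N$ \cite{ANP}.

\begin{thm}\label{thm:good}
Let $a>\log2$, $\bc(a)<\beta<\infty$ and $\ve>0$. Let $k\ge k_1(a,\beta,\ve)$ and
$\alpha=a2^k$. If $Z(\beta,\cdot)$ has a $(K,o(1))$-counter for some constant
$K$, then some polynomial time algorithm finds, with probability bounded away
from zero, an assignment $\hs$ with $E(\hs)\le\min_\sigma E(\sigma)+\ve N$.
\end{thm}

The proofs of Theorems \ref{thm:tail}--\ref{thm:good} do not use \cite{HLY}, and
that of Theorem \ref{thm:main} needs (H2) only when $\alpha<\alpha_1$.

We record two properties of the model. The clause multiplicities are independent
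Poisson variables of mean $\lambda=\alpha N/|\cC|$, so that for $h\ge0$
\begin{equation}\label{eq:mecke}
\E\sum_{C\in F}h(F-C,C)=\alpha N\,\E\avg_{C\in\cC}h(F,C).
\end{equation}
Next, let $B$ consist of $t=O(\log N)$ independent uniform clauses. Since
$\P\{M=m\}/\P\{M=m+t\}\le((m+t)/\alpha N)^t$, for $h\ge0$ and large $N$ we have
\begin{equation}\label{eq:shift}
\E\big[h(F\wedge B)\,\ind\{M\le\alpha N+N^{2/3}\}\big]\le2\,\E h(F).
\end{equation}

\section{Algorithm and Key Lemmas}\label{sec:alg}

In this section $2^k\log2-2\le\alpha\le2^k\log2$, a range that contains
$(\ac,\as)$. We set
\[
q=k2^{-k/2},\qquad \eta=k^{-6},\qquad
\Lambda=k\alpha p=\lambda\tbinom{N-1}{k-1}.
\]

\subsection{Algorithm}

A clause is \emph{critical for $v$} under an assignment if its only true literal
is on the variable $v$. The \emph{core} of an assignment in $U\subseteq[N]$ is the
largest $W\subseteq U$ such that every $v\in W$ has two distinct critical clauses
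with all their variables in $W$. It is obtained from $U$ by repeatedly removing
a variable that lacks this property. If $U$ is not mentioned, then $U=[N]$.

\vspace{.08in}\noindent
{\sc Decode}$(F,\hs)$. Keep the values of $\hs$ on its core and erase the
others. Run unit propagation. Check that at least $0.9N$ variables are now
assigned, that no clause is falsified, and that every connected component of the
remaining formula has at most $\log N$ variables and is satisfiable. If so, return
the partial assignment together with all solutions of each component.

\vspace{.08in}
An output of {\sc Decode} describes a nonempty set of solutions of diameter at
most $N/10$, which we call a \emph{block}. We can compute its size and sample from
it uniformly in polynomial time. Now suppose that a counter is given.

\vspace{.08in}\noindent
{\sc Probe}$(F,t)$. Draw a formula $B$ of $t$ independent uniform clauses. For
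each variable $v$, draw $k-1$ other variables uniformly. Run the counter on
$F\wedge B\wedge C$ for all $2^k$ clauses $C$ on this $k$-tuple, and take a clause
with the smallest estimate. Let $\hs_v$ be the value that falsifies the literal
of $v$ in that clause. Return {\sc Decode}$(F,\hs)$.

\vspace{.08in}\noindent
{\sc List}$(F)$. For each $t\le2^{k+3}\log N$, run {\sc Probe}$(F,t)$
independently $N^9$ times. Return all the blocks found.

\subsection{Key Lemmas}

\begin{lemma}\label{lem:gap}
Let $\cG$ be the event that any two solutions satisfy $d(\sigma,\tau)\le kpN$ or
$|R_{\sigma\tau}|\le q$. Then $\P(\cG)=1-o(1)$.
\end{lemma}

\begin{proof}
Two assignments at distance $uN$ both violate a uniform clause with probability
at most $p(1-u)^k$. The expected number of pairs of solutions at this distance is
therefore at most $e^{Nh(u)}$, where
\[
h(u)=H(u)-\big(1-(1-u)^k\big)\log2+4p
\]
and $H$ is the binary entropy. By continuity, it suffices to show that $h(u)<0$
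when $u\ge kp$ and $|1-2u|\ge q$.

For $kp\le u\le k^{-2}$, use $H(u)\le u\log(e/u)$ and
$1-(1-u)^k\ge(k-\frac12)u$ to get $h(u)\le u(2-\log k)$. For
$k^{-2}\le u\le0.01$, we have $1-(1-u)^k\ge\frac12\min(ku,1)$, while
$H(u)+4p\le0.1\min(ku,1)$. For $u\ge0.01$, put $R=1-2u\le0.98$. Then
$h(u)\le-R^2/2+p(1+R)^k+4p$. This is at most $(7-k^2/2)p$ if $q\le|R|\le1/k$,
and at most $-1/(2k^2)+0.99^k+4p$ if $|R|\ge1/k$.
\end{proof}

On $\cG$, the clusters partition $\cS(F)$ and every block lies in one cluster.

For a solution $\sigma$, let $G=F^\sigma$ be obtained from $F$ by negating the
variables with $\sigma_v=-1$. Then the all-true assignment ${\bf 1}$ satisfies
$G$. Let $\cC_+$ be the set of clauses with a positive literal. The \emph{planted}
law $\Ppl$ gives the clauses of $\cC_+$ independent Poisson multiplicities of mean
$\lambda$, and omits all others. Both $\P$ and $Z$ are invariant under negating
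variables. Hence the law of $G$ under $\P^*$ is
\begin{equation}\label{eq:tilt}
\P^*(G)=\bar Z\,\Ppl(G)/Z(G),\qquad \bar Z=\E Z(F).
\end{equation}
Above condensation, the factor $\bar Z/Z(G)$ is typically exponentially large.
The next lemma shows that it nevertheless has little effect on the events we need.
Call an event \emph{decreasing} if it is preserved by deleting clauses.

\begin{lemma}\label{lem:compare}
For $r\ge0$, distinct $C_1,\dots,C_r\in\cC_+$ and a decreasing event $\cD$,
\[
\P^*\{C_1,\dots,C_r\in G,\ G\in\cD\}\le(2\lambda)^r\,\Ppl(\cD).
\]
\end{lemma}

\begin{proof}
Write $J=C_1\wedge\dots\wedge C_r$. On the event in question, $G$ stays in $\cD$
when one copy of each $C_i$ is deleted. By (\ref{eq:tilt}) and the Poisson
identity behind (\ref{eq:mecke}), its probability is at most
\[
\lambda^r\bar Z\,\Epl\frac{\ind\{G\in\cD\}}{Z(G\wedge J)}
\le\lambda^r\,\Ppl(\cD)\,\bar Z\,\Epl\frac1{Z(G\wedge J)}
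=\lambda^r\,\Ppl(\cD)\,\E\sum_{\sigma\in\cS(F)}\frac1{Z(F^\sigma\wedge J)} .
\]
The inequality is that of Harris, since $1/Z(G\wedge J)$ increases with $G$.

Choose a variable $v_i$ that appears positively in $C_i$. Partition $\cS(F)$ into
at most $2^r$ classes according to the values at $v_1,\dots,v_r$. If $\tau$ is in
the class of $\sigma$, then the coordinatewise product $\sigma\tau$ satisfies
$F^\sigma\wedge J$. So $Z(F^\sigma\wedge J)$ is at least the size of that class,
and each class contributes at most $1$ to the last sum.
\end{proof}

Let $W$ be the core of a solution $\sigma$. We call $\sigma$ \emph{regular} if
$F\in\cG$ and the following hold. Truth values refer to $\sigma$, and repeated
clauses are counted once.
\begin{itemize}
\item[(R1)] In every set $U$ with $\frac12 2^{-k/4}N\le|U|\le k^{-5}N$, more than
half of the variables have two critical clauses that contain no other variable
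of $U$.
\item[(R2)] If $1\le|D|\le k^{-5}N$, then fewer than $2|D|$ clauses have at least
two variables in $D$ and all their true literals in $D$.
\item[(R3)] After the variables of $W$ are fixed and the satisfied clauses are
deleted, every connected component has at most $\log N$ variables.
\end{itemize}
Property (R1) makes the core robust. Let $s$ be an integer in the range allowed
for $|U|$. Then
\begin{equation}\label{eq:robust}
|Y|\le s/2\quad\Longrightarrow\quad
\text{the core in $[N]\setminus Y$ has more than $N-s$ variables.}
\end{equation}
Indeed, otherwise $Y$ and the first $s-|Y|$ removed variables would form a set $U$
violating (R1). In particular $|W|\ge(1-2^{-k/4})N$.

\begin{lemma}\label{lem:regular}
$\P^*\{\sigma\text{ is not regular}\}=o(1)$.
\end{lemma}

\begin{proof}
We work with $G$ and the assignment ${\bf 1}$. Fix $v$ and a set $U$ of size at
most $k^{-5}N$. Under $\Ppl$, the number of critical clauses for $v$ whose other
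variables avoid $U$ is binomial, with vanishing success probability and mean at
least $k\log2-1$. It is smaller than two with probability at most
$\zeta=2^{-0.9k}$. These events are independent for different $v$.

\emph{(R1).} Failure is a decreasing event. Its planted probability is at most
$\sum_s\binom Ns2^s\zeta^{s/2}=e^{-\Omega(N)}$, where $s$ runs over the allowed
sizes. Apply Lemma \ref{lem:compare} with $r=0$.

\emph{(R2).} Let $|D|=s$, and let $n_D$ be the number of clauses in $\cC_+$ of the
stated kind. Then
\[
2\lambda n_D\le2\alpha Np\sum_{j\ge2}\binom kj\Big(\frac{2s}N\Big)^j
\le\frac{5k^2s^2}N .
\]
By Lemma \ref{lem:compare}, (R2) fails with probability at most
\[
\sum_{1\le s\le k^{-5}N}\binom Ns\frac{(5k^2s^2/N)^{2s}}{(2s)!}
\le\sum_{1\le s\le k^{-5}N}\Big(\frac{126k^4s}N\Big)^s=o(1).
\]

\emph{(R3).} We first claim that, for a fixed set $Y$ of $s=O(\log N)$ variables,
\begin{equation}\label{eq:noncore}
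\Ppl\{Y\cap W=\emptyset\}\le\zeta^s+e^{-\Omega(N)}.
\end{equation}
Let $W'$ be the core in $[N]\setminus Y$. It depends only on the clauses that
avoid $Y$. By (\ref{eq:robust}), it misses at most $2^{-k/4}N$ variables except
with probability $e^{-\Omega(N)}$. Any $v\in Y$ with two critical clauses whose
other variables lie in $W'$ belongs to $W$. Conditioning on $W'$ proves
(\ref{eq:noncore}).

Suppose that a component has more than $\log N$ variables, and explore it in
breadth first order. At the current variable, record each remaining clause through
it that contains an undiscovered variable outside $W$, and discover all such
variables of that clause. Stop when the set $Y$ of discovered variables has size
$s>\log N$. Then $s\le\log N+k$. We have recorded distinct clauses
$C_1,\dots,C_r$. Clause $C_i$ has a parent variable and $j_i\ge1$ new variables,
with $\sum_i j_i=s-1$. Each of its other literals is either negative or on a
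variable discovered earlier.

There are $N$ choices of the starting variable, at most $2^s$ choices of $(j_i)$,
and at most $4^s$ choices of the nondecreasing sequence of parents. Given the
earlier choices and $j_i=j$, the number of choices of $C_i$ and its new variables,
multiplied by $2\lambda$, is at most
\[
2\lambda\cdot2\cdot\frac{(2N)^j}{j!}\cdot\frac{(N+s)^{k-1-j}}{(k-1-j)!}
\le3k(2k)^j\le(6k^2)^j .
\]
The event $Y\cap W=\emptyset$ is decreasing. By Lemma \ref{lem:compare} and
(\ref{eq:noncore}), (R3) fails with probability at most
$N\sum_s(48k^2)^s(\zeta^s+e^{-\Omega(N)})$, summed over
$\log N<s\le\log N+k$. This is $o(1)$ because $48k^2\zeta<e^{-2}$.
\end{proof}

\begin{lemma}\label{lem:decode}
Let $\sigma$ be regular. Every $\tau\in\Gamma(\sigma)$ agrees with $\sigma$ on
$W$. If $d(\hs,\sigma)\le\eta N$, then {\sc Decode}$(F,\hs)$ returns exactly
$\Gamma(\sigma)$.
\end{lemma}

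\begin{proof}
Let $\tau\in\Gamma(\sigma)$ and $D=\{v\in W:\tau_v\ne\sigma_v\}$, so that
$|D|\le kpN$. Each $v\in D$ has two critical clauses inside $W$. Since $\tau$
satisfies them, each contains another variable of $D$. By (R2), $D$ is empty.

Let $Y$ be the set where $\hs\ne\sigma$, and let $\hW$ be the core of $\hs$. It
contains the core of $\sigma$ in $[N]\setminus Y$. By (\ref{eq:robust}), it misses
at most $2\lceil\eta N\rceil\le k^{-5}N$ variables. Take $v\in D=Y\cap\hW$ and a
clause inside $\hW$ that is critical for $v$ under $\hs$. Under $\sigma$, this
clause has a true literal. Each such literal is on a variable other than $v$ and
is false under $\hs$, so its variable is in $D$. Again (R2) shows that $D$ is
empty. Hence $\hs=\sigma$ on $\hW$, and $\hW\subseteq W$.

Let $A$ be the set of variables assigned after unit propagation. Every solution
that agrees with $\sigma$ on $\hW$ takes the propagated values on $A$. Take
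$v\in D=W\setminus A$. Each critical clause for $v$ inside $W$ contains another
variable of $D$, since otherwise $v$ would have been assigned. A third use of (R2)
gives $W\subseteq A$. By (R3), all checks of {\sc Decode} succeed. The block
returned contains $\sigma$ and has diameter at most $N/10$, so it lies in
$\Gamma(\sigma)$. It contains $\Gamma(\sigma)$ by the first assertion.
\end{proof}

The last lemma is the reduction itself.

\begin{lemma}\label{lem:list}
Run {\sc List} with a $(K,\delta)$-counter, where $2\le K\le N$. For every fixed
$\omega\in(0,1)$,
\[
\P^*\{w\ge\omega\text{ and $\Gamma(\sigma)$ is not returned}\}
\le8^k\,\delta K^8\omega^{-4}+o(1).
\]
\end{lemma}

\begin{proof}
Set
\[
t=\Big\lceil\frac2p\log\frac{8K^2}\omega\Big\rceil,\qquad
\xi=\frac12\Big(\frac\omega{8K^2}\Big)^4 .
\]
For large $N$, this $t$ is among the values tried. Fix $F$ and a regular $\sigma$
with $w\ge\omega$, and write $\Gamma=\Gamma(\sigma)$.

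\emph{Isolating the cluster.} Call a clause \emph{safe} if it has a literal on $W$
that is true under $\sigma$. By Lemma \ref{lem:decode}, all of $\Gamma$ satisfies
every safe clause. A uniform clause is safe with probability at least
$1-1.5p\ge e^{-2p}$. A solution $\tau\notin\Gamma$ differs from $\sigma$ on at
least $N/3$ variables of $W$. So a uniform clause is both safe and violated by
$\tau$ with probability at least $p/2$.

Given that all clauses of $B$ are safe, the expected number of solutions of
$F\wedge B$ outside $\Gamma$ is thus at most
$Z(F)e^{-pt/2}\le|\Gamma|/(8K^2)$. Call $B$ \emph{isolating} if all its clauses
are safe and this number is at most $|\Gamma|/(2K^2)$. By Markov's inequality, $B$
is isolating with probability at least $\frac34e^{-2pt}\ge\xi$.

\emph{Reading one variable.} Suppose that $B$ is isolating, that the tuple of $v$
lies in $W$, and that the $2^k$ calls for this tuple succeed. The one clause
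violated by $\sigma$ destroys $\Gamma$, so its estimate is at most
$|\Gamma|/(2K)$. All the other clauses are safe, so their estimates are at least
$|\Gamma|/K$. Therefore $\hs_v=\sigma_v$.

\emph{Counting the errors.} For uniform $v$, the tuple of $v$ is a uniform
$k$-set. The expected fraction of tuples that leave $W$ is at most $k2^{-k/4}$.
With probability at least $3/4$, independently of $B$, this fraction is at most
$\eta/2$.

Let $\Delta(F)$ be the probability that the counter fails on $F\wedge B\wedge C$,
over $B$, a uniform clause $C$, and the coins. The fraction of tuples with a
failed call exceeds $\eta/2$ with probability at most $2^{k+1}\Delta(F)/\eta$.
Consequently, if
\begin{equation}\label{eq:Delta}
\Delta(F)\le2^{-k-3}\eta\xi,
\end{equation}
then $d(\hs,\sigma)\le\eta N$ with probability at least
$\frac34\xi-\frac14\xi=\Omega(N^{-8})$. By Lemma \ref{lem:decode}, one of the
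$N^9$ runs then returns $\Gamma$ whp.

By (\ref{eq:shift}) and Markov's inequality, (\ref{eq:Delta}) fails with
probability at most
\[
\frac{2^{k+4}\delta}{\eta\xi}+o(1)=2^{k+17}k^6\delta K^8\omega^{-4}+o(1).
\]
Lemma \ref{lem:regular} completes the proof.
\end{proof}

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

The quantity $\E^*w$ is the probability that $F$ is satisfiable and two
independent uniform solutions lie within distance $N/10$. By (H2), there is
$\omega>0$ with $\E^*w\ge3\omega$ for large $N$. For $\alpha\ge\alpha_1$, this also
follows from Theorem \ref{thm:tail}. As $w\le1$, we get
$\P^*\{w\ge\omega\}\ge2\omega$. Take $c=8^{-k}\omega^5$. By Lemma \ref{lem:list},
{\sc List} returns a block with probability at least $\omega-o(1)$. It runs in
polynomial time, and any element of a block is a solution. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:equiv}}

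Clearly (b) implies (a), and (c) implies (d). We show that each of (a) and (d)
implies both (b) and (c). In either case, we first produce a list of blocks such
that, for every fixed $\omega>0$,
\begin{equation}\label{eq:complete}
\P^*\{w\ge\omega\text{ and $\Gamma(\sigma)$ is not listed}\}=o(1).
\end{equation}
Under (a), this is Lemma \ref{lem:list}. Under (d), run the sampler $N$ times and
apply {\sc Decode} to each output. Let $\Delta'(F)$ be the probability, given $F$,
that the coupled solution is not regular or is farther than $\eta N$ from the
output. By Lemma \ref{lem:regular}, $\Delta'(F)\le\omega/2$ whp. By Lemma
\ref{lem:decode}, each run then returns any given cluster of weight at least
$\omega$ with probability at least $\omega/2$. This proves (\ref{eq:complete}).

Combine (\ref{eq:complete}) with Theorem \ref{thm:tail} and let $\omega\to0$. We
find that $\Gamma(\sigma)$ is listed except with probability $o(1)$. On $\cG$, two
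blocks lie in the same cluster exactly when an element of one is within $N/10$ of
an element of the other. Keep one largest block from each cluster met, and let $U$
be their union. Since $F$ is whp satisfiable, $\mu_F(U)\to1$ in probability. We
can compute $|U|$ and sample uniformly from $U$. This gives (b) and (c), and it
produces a solution whp. \hfill$\Box$

\subsection{Proofs of Theorems \ref{thm:tail} and \ref{thm:good}}

These are given in Appendix \ref{app}.

\section{Discussion and Future Work}\label{sec:disc}

For large $k$, and provided that search is hard, condensation is the point at
which counting the solutions of a random formula becomes intractable. Our hardness
statements are reductions, and none of them is an unconditional lower bound. They
concern $Z$ itself and do not exclude approximating $\log Z$ within $\ve N$, which
is the guarantee of \cite{MS}.

Three questions remain. First, Theorems \ref{thm:tail} and \ref{thm:equiv} start at
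$\alpha_1$. Whether a few clusters carry almost all the mass immediately above
$\ac$ is asked in \cite{HLY}, and we do not settle it. This is why Theorem
\ref{thm:main} finds a solution only with probability bounded away from zero.
Second, the cavity method suggests that $Z(F)$ can be computed efficiently in the
condensed phase up to a random factor that is tight but unbounded. If so,
`any constant factor' cannot be improved for counters with failure probability
$o(1)$. Third, we have no algorithm for $\beta<\bc(a)$ to match Theorem
\ref{thm:good}.

\appendix
\section{Proofs of Theorems \ref{thm:tail} and \ref{thm:good}}\label{app}

\noindent{\bf Proof of Theorem \ref{thm:tail}.}
Put $T=\omega^{-\theta}$, and define
\[
f(F,\sigma)=\min\{T,w^{-\theta}\},\qquad \Phi=\E^*f .
\]
It suffices to prove $\Phi\le16^k+o(1)$. Error terms $o(1)$ may depend on $T$.
Let $X_v$ be the number of critical clauses for $v$, counted with multiplicity,
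and call $v$ \emph{free} if $X_v=0$. We show that, if $\Phi$ were large, the
solutions weighted by $f$ would have about $pN$ free variables. This is more than
the total number of solutions allows.

For a clause $C$ satisfied by $\sigma$, let $y=\mu_F\{C\text{ is violated}\}$ and
$f^C=f(F\wedge C,\sigma)$. Since $Z(F\wedge C)=(1-y)Z(F)$, identity
(\ref{eq:mecke}) becomes
\begin{equation}\label{eq:mecke2}
\E^*\sum_{C\in F}h(F-C,\sigma,C)
=\alpha N\,\E^*\avg_C\,\ind\{\sigma\models C\}\frac{h(F,\sigma,C)}{1-y}.
\end{equation}
Let $s_v$ be the fraction of $\Gamma(\sigma)$ that agrees with $\sigma$ at $v$.
Adding $C$ multiplies $w$ by at most $1/(1-y)$, and by at least $s_v$ if $C$ is
critical for $v$. Hence
\begin{equation}\label{eq:fC}
f^C\ge(1-y)^\theta f,\qquad\text{and}\qquad
f^C\le\min\{T,s_v^{-\theta}f\}\ \text{ if $C$ is critical for $v$.}
\end{equation}

\emph{Step 1: clauses with large $y$ are rare.} Define
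\[
Q=\E^*\avg_C\,\ind\{\sigma\models C\}\,f^C\frac{y^3}{1-y}.
\]
We claim that
\begin{equation}\label{eq:Q}
Q\le9kqp^2\,\Phi+4+o(1).
\end{equation}
Take $h=f^C$ in (\ref{eq:mecke2}). The left side is
$\E^*[Mf]=\alpha N(\Phi+o(1))$. On the right side we use
\begin{equation}\label{eq:point}
\frac{f^C}{1-y}\ge(1+y+y^2-15\theta)f+\frac12f^C\frac{y^3}{1-y}.
\end{equation}
For $y\le0.99$, this follows from $1/(1-y)=1+y+y^2+y^3/(1-y)$ and
$f^C\ge(1-5\theta)f$. For $y>0.99$, it holds because the last term is at least
$3f$, by (\ref{eq:fC}), and at most half of the left side.

Let $V_\tau$ be the indicator that $\tau$ violates $C$. Up to $o(1)$,
\[
\avg_CV_\tau V_{\tau'}=p^2(1+R_{\tau\tau'})^k,\qquad
\avg_CV_\sigma V_\tau V_{\tau'}
=p\Big(\frac{1+R_{\sigma\tau}+R_{\sigma\tau'}+R_{\tau\tau'}}4\Big)^k .
\]
Work on $\cG$ and take solutions $\tau,\tau'\notin\Gamma(\sigma)$. Then, again up
to $o(1)$,
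\[
\avg_C(1-V_\sigma)V_\tau\ge p-p^2(1+2kq),\qquad
\avg_C(1-V_\sigma)V_\tau V_{\tau'}\ge p^2(1-2kq).
\]
For the second bound, the left side is at least $p^2(1-q)^k-2p^3$ if
$\tau,\tau'$ lie in different clusters, and at least $p/2-2p^2$ otherwise. Average
over independent $\tau,\tau'\sim\mu_F$, discarding the nonnegative terms with
$\tau$ or $\tau'$ in $\Gamma(\sigma)$. Since $\avg_C(1-V_\sigma)=1-p$, we obtain
\[
\avg_C\,\ind\{\sigma\models C\}(1+y+y^2)\ge1-4kqp^2-2w-o(1).
\]
Also $fw\le1$. So (\ref{eq:point}) gives
$\Phi+o(1)\ge(1-4kqp^2-15\theta)\Phi-2+Q/2$, and (\ref{eq:Q}) follows.

\emph{Step 2: there are many free variables.} Let
$P_j=\E^*[f\cdot\avg_v\ind\{X_v=j\}]$, so that $\sum_jP_j=\Phi$. Apply
(\ref{eq:mecke2}) with
$h=f^C\avg_v\ind\{C\text{ is critical for }v,\ X_v=j\}$. This gives
\[
(j+1)P_{j+1}=\lambda\,\E^*\avg_v\,\ind\{X_v=j\}
\sum_{C\text{ critical for }v}\frac{f^C}{1-y},
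\]
where the sum runs over $\binom{N-1}{k-1}$ clauses of $\cC$. Put $\rho=2^{-k/8}$
and $\Lambda'=\Lambda/(1-\rho)\le k$. The terms with $y>\rho$, summed over all
$j$, contribute at most $\alpha\rho^{-3}Q$. By (\ref{eq:fC}), the terms with
$y\le\rho$ contribute at most
\[
\Lambda'P_j+\Lambda'\,\E^*\avg_v\,\ind\{X_v=j\}
\big(\min\{T,s_v^{-\theta}f\}-f\big).
\]
On $\cG$, the function $f$ is constant on each cluster. The mean of
$s_v^{-\theta}$ over a cluster has the form $b^{1-\theta}+(1-b)^{1-\theta}$, which
is at most $2^\theta\le1+\theta$. We conclude that
\[
(j+1)P_{j+1}\le\Lambda'P_j+e_j,\qquad e_j\ge0,\qquad
\sum_je_j\le k\theta\Phi+\alpha\rho^{-3}Q+o(1).
\]
By induction,
\[
P_j\le\frac{\Lambda'^{\,j}}{j!}P_0
+\sum_{i<j}\frac{\Lambda'^{\,j-1-i}}{(j-1-i)!}\,e_i .
\]
Summing over $j$ yields $\Phi\le e^{\Lambda'}(P_0+\sum_je_j)$. Now
$e^{-\Lambda'}\ge p(1-k\rho)$, $\alpha\le1/p$ and $q\rho^{-3}=k\rho$. With
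(\ref{eq:Q}), this gives
\begin{equation}\label{eq:lower}
P_0\ge p(1-10k^2\rho)\Phi-4^k-o(1).
\end{equation}

\emph{Step 3: there are few free variables.} Let $N_0$ be their number. Call a
clause of $F$ a \emph{collision} if all its true literals are on free variables.
It then has at least two true literals. Take a maximal family of collisions whose
true literals are on disjoint sets of variables, and let $r$ be its size. These
sets cover at most $kr$ variables. Flipping any set of the other free variables
gives a solution, since a clause violated in this way would extend the family.
Hence $Z(F)\ge2^{N_0-kr}$.

The event that $j$ given variables are free is decreasing, and its planted
probability is $e^{-\Lambda j}$. Lemma \ref{lem:compare} gives
$\P^*\{r\ge r_0\}\le\nu^{r_0}/r_0!$, where
\[
\nu=2\alpha Np\sum_{j\ge2}\binom kje^{-\Lambda j}\le2k^2p^2N .
\]
So $r\le6k^2p^2N$, except with probability $o(1)$. On the other hand,
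$\E[Z(F)\mid M]=2^N(1-p)^M$. As $\alpha\ge\alpha_1$, whp
\[
N^{-1}\log Z(F)\le\log2-\alpha p-\alpha p^2/2+o(1)
\le p\big(\log2-2^{-k/10}+p\big).
\]
Therefore $N_0\le p(1-2^{-k/10})N$ except with probability $o(1)$, and
$P_0\le p(1-2^{-k/10})\Phi+o(1)$. Comparing with (\ref{eq:lower}), we get
\[
p\,\big(2^{-k/10}-10k^22^{-k/8}\big)\Phi\le4^k+o(1).
\]
Thus $\Phi\le16^k+o(1)$. \hfill$\Box$

\vspace{.15in}
\noindent{\bf Proof of Theorem \ref{thm:good}.}
Put $z=1-e^{-\beta}$ and $e_0=ae^{-\bc}$. Write $\langle\cdot\rangle$ for averages
over independent samples from $\mu=\mu_{\beta,F}$. We choose constants in the
following order. First $c>0$ is small in terms of $a,\beta,\ve$. Then
$\gamma,u_0>0$ are small in terms of these and $c$. Then $k$ is large. The
integers $s$ and $t$ are chosen last, in that order, and do not depend on $N$.

\emph{Step 1: the low energy assignments.} Each $E(\sigma)$ is Poisson with mean
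$aN$, so (\ref{eq:bc}) gives $\E Z(\bc,F)=e^{-\bc e_0N}$. Hence whp
$Z(\bc,F)\le Ne^{-\bc e_0N}$, and in particular $\min E\ge e_0N-o(N)$.

Achlioptas, Naor and Peres \cite{ANP} prove the following. If $b\in(0,1)$ and
\[
\alpha<\big(1-O(k2^{-k/2})\big)\frac{2^k\log2}{b+(1-b)\log(1-b)},
\]
then whp some assignment violates at most a fraction $(1-b)p$ of the clauses.
Taking $1-b$ slightly above $e^{-\bc}$ gives $\min E\le(e_0+o_k(1))N$ whp.

Let $L=\{\sigma:E(\sigma)\le(e_0+\gamma)N\}$. The contribution to $Z(\beta,F)$ from
outside $L$ is at most $e^{-(\beta-\bc)(e_0+\gamma)N}Z(\bc,F)$. It follows that
whp $\mu(L)=1-e^{-\Omega(N)}$.

Consider two assignments at distance $uN$, where $c/k\le u\le u_0$. They both
violate a uniform clause with probability $p\kappa$, where
$\kappa\le(1-u)^k\le e^{-c}$. Apply Markov's inequality to
$e^{-\bc(E(\sigma)+E(\tau))/2}$ and use (\ref{eq:bc}). The expected number of
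such pairs in $L$ is at most
\[
\exp\Big\{N\Big[H(u)+\bc\gamma-a(1-\kappa)\big(1-e^{-\bc/2}\big)^2\Big]\Big\}
=e^{-\Omega(N)} .
\]
So whp any two members of $L$ are at distance less than $cN/k$ or more than
$u_0N$.

\emph{Step 2: a ball of large weight.} Let $y=\mu\{C\text{ is violated}\}$. By
(\ref{eq:mecke}),
\[
\frac{\E\langle E\rangle}N=\alpha\,\E\avg_C\frac{e^{-\beta}y}{1-zy}
\le\alpha\,\E\avg_C\big(e^{-\beta}y+y^2\big)
\le ae^{-\beta}+a\,\E\big\langle(1-d(\sigma,\tau)/N)^k\big\rangle .
\]
The left side is at least $e_0-o(1)$. Put $\omega=(e^{-\bc}-e^{-\beta})/3$. By
Step 1, two samples are within distance $cN/k$ with probability at least
$3\omega-(1-u_0)^k-o(1)\ge2\omega$. Hence, with probability at least
$\omega-o(1)$, there is $\sigma\in L$ whose ball $\Gamma$ of radius $cN/k$ has
$\mu(\Gamma)\ge\omega$. Fix such $F$ and $\sigma$, for which the conclusions of
Step 1 also hold.

\emph{Step 3: isolating the ball.} The algorithm draws $t$ uniform clauses $B$ and
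sets $F'=F\wedge B$. Condition on $\sigma$ satisfying $B$, an event of probability
$(1-p)^t$. Let $E_B(\tau)$ count the clauses of $B$ violated by $\tau$. Each clause
of $B$ is violated by a given $\tau\in\Gamma$ with probability at most $2pc$. It is
violated by a given $\tau$ with $d(\sigma,\tau)>u_0N$ with probability at least
$p/2$. Two uses of Markov's inequality show that, with conditional probability at
least $1/2$,
\[
\langle E_B\mid\Gamma\rangle\le8pct,\qquad
\big\langle e^{-\beta E_B}\,\ind\{d(\sigma,\cdot)>u_0N\}\big\rangle
\le4e^{-zpt/2}.
\]
Take $c\le z/(32\beta)$. Jensen's inequality and Step 1 then give
\[
\mu_{\beta,F'}(\Gamma^c)\le5\omega^{-1}e^{-zpt/4}.
\]
Choose $t$ so that the right side is at most $e^{-\beta s}c/k$, and fix such a $B$.

Let $B'$ consist of $s-1$ further uniform clauses. Adding them raises any
probability by a factor at most $e^{\beta s}$. Therefore the numbers
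$m_v=\E_{B'}\,\mu_{\beta,F'\wedge B'}\{\tau_v\ne\sigma_v\}$ satisfy
\begin{equation}\label{eq:mv}
\sum_vm_v\le2cN/k .
\end{equation}

\emph{Step 4: an ideal score.} Let $C_v^+$ and $C_v^-$ be uniform among the
clauses containing $x_v$ and $\bar x_v$, respectively. For a function $g$ of the
formula, define
\[
S_v(g)=\E\big[g(F'\wedge B'\wedge C_v^+)-g(F'\wedge B'\wedge C_v^-)\big].
\]
Adding a clause that is violated with probability $y$ changes
$\log Z(\beta,\cdot)$ by $\log(1-zy)\in[-\beta y,-zy]$. If $\sigma_v=+1$, the mean
of $y$ is $2pm_v$ for $C_v^+$ and $2p(1-m_v)$ for $C_v^-$. The case $\sigma_v=-1$
is symmetric. So
\[
\sigma_vS_v(\log Z)\ge2p\big(z(1-m_v)-\beta m_v\big)\ge pz
\qquad\text{whenever }m_v\le z/(4\beta).
\]
By (\ref{eq:mv}), this covers all but $8\beta cN/(zk)$ variables.

\emph{Step 5: averaging out the error of the counter.} The algorithm runs the
counter once on $F'$. Let $\ell_0$ be the logarithm of the output. For each later
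call, on a formula $F'\wedge C_1\wedge\dots\wedge C_s$, let $\ell$ be the logarithm
of the output, truncated to
\[
I=[\ell_0-\log K-\beta s,\ \ell_0+\log K].
\]
By (\ref{eq:shift}), outside an event of probability $o(1)$ the first call
succeeds and, given $F'$, a call with independent uniform $C_i$ fails with
probability $o(1)$. In that case $I$ contains the true value. The error
$\ell-\log Z$ is then at most $|I|$ in absolute value, and at most $\log K$ when
the call succeeds.

Let $g(C_1,\dots,C_s)$ be the mean of this error over the coins. Then
$\E g^2\le\log^2K+1$, and $g$ is symmetric because the input is given in random
order. Put $g_1(C)=\E[g\mid C_1=C]$. The centred variables $g_1(C_i)-\E g$ are
orthogonal, and their sum is an orthogonal projection of $g$. Hence
${\rm Var}\,g_1\le\E g^2/s$. For uniform $v$ and a uniform sign, $C_v^\pm$ is a
uniform clause. Thus
\[
\avg_vS_v(g)^2\le4\,{\rm Var}\,g_1\le\frac{4(\log^2K+1)}s .
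\]
Choose $s$ so large that $|S_v(g)|>pz/2$ for at most $cN/k$ variables. The
algorithm estimates each $S_v(\ell)=S_v(\log Z)+S_v(g)$ from $N$ independent
samples, and takes $\hs_v$ to be the sign of the estimate. By Hoeffding's
inequality, whp all the sampling errors are below $pz/4$. Together with Step 4,
this gives $d(\hs,\sigma)\le c'N/k$, where $c'=9\beta c/z$.

\emph{Step 6: the energy of $\hs$.} For two fixed assignments at distance at most
$c'N/k$, the number of clauses of $F$ violated by the second but not by the first
is Poisson with mean at most $ac'N$. It exceeds $\ve N/2$ with probability at most
$(2eac'/\ve)^{\ve N/2}$. For small $c$, this is less than $5^{-N}$, so whp it
happens for none of the at most $4^N$ pairs. With $\gamma\le\ve/4$, we obtain
\[
E(\hs)\le(e_0+\gamma+\ve/2)N\le\min E+\ve N .
\]
The algorithm runs in polynomial time and succeeds with probability at least
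$\frac12\omega(1-p)^t-o(1)$. \hfill$\Box$

\end{document}
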